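# Regularized OFU beyond Linear Models: Tight Regret Rates and a Random-Scale Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized OFU (ROFU) explores a contextual bandit by tilting the least-squares objective toward an action and using the square root of the resulting change in prediction as a bonus. The square root is calibrated on linear models. We determine its cost on general classes of bounded eluder dimension $d$ and entropy $\beta$. When the tilt is fixed before the context arrives, the best worst-case regret is $\tilde\Theta(T^{2/3})$ for convex classes and $\tilde\Theta(\min\{T^{3/4},T^{2/3}v^{-1/3}\})$ in general, where $v$ is a *lower* bound on the noise level. With arbitrary randomized tilts it is $\tilde\Theta(T^{3/5})$. The analysis uses a new stability theorem for non-convex least squares under adaptive sampling. We then repair the algorithm by drawing the tilt from a geometric grid and rescaling the bonus. With one tilted regression per action and no convexity, the repaired algorithm has regret $\tilde O(\min\{\sqrt{d\beta T},\,d\beta/\Delta\})$ without knowing the gap $\Delta$.

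## 1 Introduction

A contextual bandit learner has to decide when an action is uncertain enough to be worth trying. Optimism in the face of uncertainty (OFU) scores each action by its largest value over a confidence set of reward models. For classes of bounded eluder dimension, this gives both $\sqrt T$ regret and logarithmic gap-dependent regret [3, 6]. Computing the score, however, is a constrained problem.

Zhou et al. [1] proposed ROFU to avoid the constraint. ROFU refits the model with an extra linear term that rewards a high prediction for the candidate action. We call the weight $\lambda$ of this term the *tilt*, and the increase $w$ of the prediction the *response*. The bonus is $\sqrt w$. In a linear model the response is proportional to the prediction variance, so its square root is the LinUCB bonus. The guarantees of [1] all concern linear or linearized models, although the method is intended for non-linear ones.

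We ask whether the square root of the response remains a good confidence width beyond linear models. Two things can go wrong. At the boundary of the class, an uncertain action can have zero response. Near a tie between two minimizers, a well-estimated action can have a response whose square root is far too large. Raising the tilt cures the first problem and aggravates the second.

Our contributions are as follows.

- We find the worst-case regret of optimally tuned ROFU, as a function of $T$ and the noise level, up to logarithmic factors. The exponents are $3/4$, $2/3$ and $3/5$. No choice of tilts common to all actions reaches $1/2$.
- We prove that, in the presence of noise, the total response of non-convex least squares is at most the tilt times a polynomial in $d$, $\beta$ and $\log T$. Consequently, adding noise to the rewards improves the worst-case regret of ROFU from $T^{3/4}$ to $T^{2/3}$.
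- We give a random-scale variant that matches both guarantees of confidence-set OFU, in expectation and up to logarithms. To our knowledge it is the first to do so on arbitrary non-convex classes with one penalized regression per action. We also show that randomization is necessary for its underlying guarantee when the bonus is a function of the response.

## 2 Preliminary

**Definition 1 (Contextual bandit).** Let $A$ be a finite action set and let $\mathcal F$ be a class of functions $\mathcal X\times A\to[-\frac14,\frac14]$ containing an unknown $f^*$. In round $t\le T$, the environment chooses a context $x_t$, possibly depending on the past. The learner chooses $a_t$ and observes $r_t=f^*(z_t)+\xi_t$, where $z_t=(x_t,a_t)$. The regret is
$$R_T=\sum_{t\le T}\rho_t,\qquad \rho_t=f^*(z_t^*)-f^*(z_t),$$
where $z_t^*=(x_t,a_t^*)$ and $a^*_t$ is an optimal action.

Let $\mathbb E_t$ denote expectation given everything that precedes $\xi_t$. We assume $\mathbb E_te^{s\xi_t}\le e^{s^2/2}$ for all $s$. The noise has *floor* $v\in[0,1]$ if $\mathbb E_t\min\{\xi_t^2,1\}\ge v$ for all $t$. Taking $v=0$ imposes no condition.

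We write
$$\ell_t(f)=(f(z_t)-r_t)^2,\qquad L_t=\sum_{s\le t}\ell_s,\qquad \|h\|_t^2=\sum_{s\le t}h(z_s)^2,\qquad \hat f_t\in\arg\min_{\mathcal F}L_{t-1}.$$
All extrema are assumed to be attained, with ties broken by any fixed measurable rule. Throughout, $T\ge2$, the letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log T$.

Let $N$ be the size of a $1/T$-net of $\mathcal F$ in the supremum norm, and put $\beta=C_0\log(NT)$ for a large absolute constant $C_0$. Let $d\ge1$ bound the eluder dimension at scale $1/T$ [3]. This means that $n\le d$ whenever $\epsilon\ge1/T$, points $z_1,\dots,z_n$ and functions $h_i\in\mathcal F-\mathcal F$ satisfy
$$|h_i(z_i)|>\epsilon\quad\text{and}\quad\sum_{j<i}h_i(z_j)^2\le\epsilon^2\qquad\text{for all }i.$$

The next two lemmas are minor variants of those in [3].

**Lemma 1.** Let
$$B=\sup_{f\in\mathcal F,\ 0\le t\le T}\Big\{\tfrac12\|f-f^*\|_t^2-L_t(f)+L_t(f^*)\Big\}\ge0.$$
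Then $\mathbb EB\le\beta$ and $\mathbb P(B>\beta)\le1/T$.

*Proof.* With $u=f-f^*$, the expression in braces equals $2\sum_{s\le t}\xi_su(z_s)-\frac12\|u\|_t^2$. The exponential of one quarter of it is a supermartingale. Passing to the net changes it by at most $2\max_s|\xi_s|+1$. By Ville's inequality and union bounds, with probability at least $1-2e^{-y}$,
$$B\le4(\log N+y)+2\sqrt{2(\log 2T+y)}+1.$$
Both claims follow. ∎

**Lemma 2.** Let $\epsilon\ge1/T$ and $h_i\in\mathcal F-\mathcal F$.

(a) If $|h_i(z_i)|>\epsilon$ and $\sum_{j<i}\min\{h_i(z_j)^2,\epsilon^2\}\le K\epsilon^2$ for all $i\le n$, then $n\le d(K+1)$. Here the points $z_i$ are arbitrary.

(b) If $\|h_t\|_{t-1}^2\le K$ for all $t\le T$, then $\sum_th_t(z_t)^2\le Cd(K+1)\log T$.

*Proof.* (a) Place each $i$ in turn into the first bucket whose current members $j$ satisfy $\sum_jh_i(z_j)^2\le\epsilon^2$. Each rejected bucket contributes at least $\epsilon^2$ to the truncated sum. Hence at most $K+1$ buckets are used, and each has at most $d$ members.

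(b) By (a), the rounds with $|h_t(z_t)|\in(\epsilon,2\epsilon]$ contribute at most $4d(K+\epsilon^2)$. Sum over dyadic $\epsilon\ge1/T$. ∎

Since $\|\hat f_t-f^*\|_{t-1}^2\le2B$, the errors $e_t=|\hat f_t(z_t)-f^*(z_t)|$ satisfy
$$\mathbb E\sum_te_t^2\le Cd\beta\log T.\tag{1}$$

## 3 Method

For a tilt $\lambda>0$ and a pair $z=(x,a)$, define the tilted fit and the response by
$$\tilde f\in\arg\min_{f\in\mathcal F}\{L_{t-1}(f)-\lambda f(z)\},\qquad h=\tilde f-\hat f_t,\qquad w_t^\lambda(z)=h(z).\tag{2}$$
We set $w^0_t=0$. ROFU plays an action that maximizes the index
$$\hat f_t(x_t,a)+\sqrt{w_t^{\lambda_t}(x_t,a)}.\tag{3}$$
In the notation of [1], this is $\eta=1/\lambda_t$, $\mathcal R=|D|\,\mathrm{MSE}$ and $g(w)=\sqrt w$, the form used in their experiments.

Our repair uses one of the following two bonuses, where $w=w_t^\lambda(z)$ and $0/0=0$:
$$b^{\rm plain}=\sqrt{\frac{8\beta w}{\lambda}},\qquad b^{\rm norm}=\sqrt{\frac{104\,\beta w^2}{\lambda w+\|h\|_{t-1}^2}}.\tag{4}$$
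The first only rescales the ROFU bonus. The second also compares the two fitted models on the past data.

> **Algorithm 1 (Random-scale ROFU).** Let $J=\lceil\log_2(2\sqrt T)\rceil$. For $t=1,\dots,T$:
> 1. Compute $\hat f_t$ and observe $x_t$.
> 2. Draw $\lambda_t$ independently and uniformly from $\{2^j\beta:1\le j\le J\}$.
> 3. For each action, solve (2) once with tilt $\lambda_t$ and compute the bonus (4).
> 4. Play the action with the largest sum of $\hat f_t(x_t,a)$ and its bonus.

**Remark 1.** In an unconstrained linear model with feature $\phi$ and invertible Gram matrix $Z$, we have $w=\frac\lambda2\phi^\top Z^{-1}\phi$ and $\|h\|^2_{t-1}=\lambda w/2$. Both bonuses are then constant multiples of $\sqrt{\beta\phi^\top Z^{-1}\phi}$, whichever tilt is drawn. So Algorithm 1 still reduces to LinUCB.

**Lemma 3.** The quantities in (2) satisfy:

(a) $0\le L_{t-1}(\tilde f)-L_{t-1}(\hat f_t)\le\lambda w$;

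(b) $f^*(z)-\hat f_t(z)\le w+B/\lambda$;

(c) $\|\tilde f-f^*\|_{t-1}^2\le2B+2\lambda w$ and $\|h\|_{t-1}^2\le8B+4\lambda w$;

(d) if $\mathcal F$ is convex, $\|h\|_{t-1}^2\le\lambda w$.

*Proof.* Comparing $\tilde f$ with $\hat f_t$ in (2) gives (a). Comparing it with $f^*$ gives
$$\lambda(\tilde f(z)-f^*(z))\ge L_{t-1}(\tilde f)-L_{t-1}(f^*)\ge-B,$$
which is (b). By (a), $L_{t-1}(\tilde f)\le L_{t-1}(f^*)+\lambda w$, so (c) follows from the definition of $B$ and the triangle inequality. For (d), first-order optimality of $\hat f_t$ gives $L_{t-1}(\tilde f)-L_{t-1}(\hat f_t)\ge\|h\|^2_{t-1}$. ∎

### 3.1 The total response of least squares

The following theorem holds for every adaptive way of choosing the points $z_t$.

**Theorem 1.** Fix $\lambda\ge1$ and let $w_t=w_t^\lambda(z_t)$.

(a) Every set $U$ of rounds satisfies $\sum_{t\in U}w_t\le C\big(d\lambda\log T+\sqrt{d(B+1)|U|}\big)$.

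(b) If $\mathcal F$ is convex, then $\sum_tw_t\le Cd\lambda\log T$.

(c) If the noise has floor $v>0$, then for arbitrary $\mathcal F$,
$$\mathbb E\sum_tw_t\le\frac{C\lambda d^2\beta\log^2T}{v}.$$

*Proof.* Let $n_\epsilon$ count the rounds with $w_t\in(\epsilon,2\epsilon]$, where $1/T\le\epsilon\le1/2$. Lemmas 2(a) and 3(c) give
$$\epsilon n_\epsilon\le9d(\lambda+B/\epsilon).\tag{5}$$
For (a), sum over dyadic $\epsilon\ge\epsilon_0=\sqrt{d(B+1)/|U|}$. The remaining rounds of $U$ contribute at most $|U|\epsilon_0$. For (b), Lemma 3(d) improves (5) to $\epsilon n_\epsilon\le3d\lambda$, and we sum over dyadic $\epsilon\ge1/T$. Part (c) is proved in Appendix A. ∎

Part (c) is the main technical step. A small positive response indicates two almost tied models that disagree at $z_t$. Applying the eluder condition *backward in time* shows that most such pairs keep disagreeing on later samples. The noise then breaks the tie. Each broken tie adds to the regret of follow-the-leader, and that regret is only $\tilde O(d\beta)$.

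### 3.2 Regret analysis

A schedule $(\lambda_t)$ is *announced* if $\lambda_t$ is determined, and visible to the environment, before $x_t$ is chosen. This includes every function of $t$ and the past data, and hence every choice of $\eta$ in Table 1 of [1].

| Rule | Convex classes | Arbitrary classes |
|---|---|---|
| ROFU, best announced schedule | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(\min\{T^{3/4},T^{2/3}v^{-1/3}\})$ |
| ROFU, best randomized schedule | $\tilde\Theta(T^{3/5})$ | $\tilde\Theta(T^{3/5})$ |
| Algorithm 1 with $b^{\rm norm}$ | $\tilde O(\min\{\sqrt T,1/\Delta\})$ | $\tilde O(\min\{\sqrt T,1/\Delta\})$ |

*Table 1: Worst-case expected regret when $d$ and $\beta$ are polylogarithmic in $T$.*

In all lower bounds, $T$ exceeds an absolute constant, there are three actions, and $d,\beta=O(\log T)$. The instance depends on $T$ and $v$, and the schedule may be chosen with full knowledge of it.

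**Theorem 2 (Announced schedules).** With a suitable constant tilt, ROFU satisfies
$$\mathbb ER_T=\begin{cases}\tilde O\big((d\beta)^{1/4}T^{3/4}\big)&\text{always},\\ \tilde O\big((d\beta)^{1/3}T^{2/3}\big)&\text{if $\mathcal F$ is convex},\\ \tilde O\big((d\beta T)^{2/3}v^{-1/3}\big)&\text{if the noise has floor }v>0.\end{cases}$$
Conversely, for each $v\in[0,1]$ there is an instance with floor $v$ on which every announced schedule has
$$\mathbb ER_T=\Omega(\min\{T^{3/4},T^{2/3}v^{-1/3}\}).$$
There is also a convex instance with floor $1$ on which every announced schedule has $\mathbb ER_T=\Omega(T^{2/3})$.

*Proof.* Lemma 3(b), the inequality $w\le\sqrt w$ and the choice of $a_t$ give
$$\rho_t\le\sqrt{w_t}+e_t+B/\lambda.\tag{6}$$
By (1) and Cauchy–Schwarz,
$$\mathbb ER_T\le\sqrt{T\,\mathbb E\textstyle\sum_tw_t}+\tilde O(\sqrt{d\beta T})+T\beta/\lambda.$$
Put $q=T/(d\beta)$. Apply the three parts of Theorem 1 with $\lambda=\beta q^{1/2}$, $\lambda=\beta q^{1/3}$ and $\lambda=(v\beta T/d^2)^{1/3}$, respectively. If $q<1$ or $\lambda<1$, the claimed bound is trivial. The lower bounds are proved in Appendix B. ∎

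**Remark 2.** A learner can add an independent random sign to each reward. This creates floor $1/2$, because $\max\{|\xi+1|,|\xi-1|\}\ge1$. It increases the sub-Gaussian constant only to $\sqrt2$, which affects only $C_0$. Corrupting the data in this way therefore improves the optimal rate in Theorem 2 from $T^{3/4}$ to $T^{2/3}$.

**Theorem 3 (Arbitrary schedules).** There is a randomized schedule with $\mathbb ER_T=\tilde O((d\beta)^{2/5}T^{3/5})$ for every class. Conversely, there is a convex instance with a single context and floor $1$ on which every schedule, however randomized or data-dependent, has $\mathbb ER_T=\Omega(T^{3/5})$.

*Proof.* We may assume $q=T/(d\beta)\ge1$. In each round, independently, use $\lambda=\beta q^{2/5}$ with probability $p=q^{-1/5}$, and otherwise use tilt zero. Let $U$ be the set of rounds of the first kind. Let $\bar w_t$ be the response of the action that (3) would select with tilt $\lambda$. By Theorem 1(a),
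$$W:=\mathbb E\sum_{t\in U}\bar w_t=p\,\mathbb E\sum_t\bar w_t=\tilde O(Tq^{-3/5}).$$
Rounds in $U$ obey (6).

In any other round the action is greedy. Put $w^*=w_t^\lambda(z_t^*)$ and $\gamma=\hat f_t(z_t)-\hat f_t(z^*_t)\ge0$. Lemma 3(b) gives $\rho_t\le w^*-\gamma+e_t+B/\lambda$. If $w^*>\gamma$, then (3) and $w^*\le1/2$ imply
$$\sqrt{\bar w_t}\ge\sqrt{w^*}-\gamma\ge(1-2^{-1/2})\sqrt{w^*}.$$
In either case $w^*-\gamma\le12\bar w_t$. Hence
$$\mathbb ER_T\le\sqrt{pTW}+12W/p+T\beta/\lambda+\tilde O(\sqrt{d\beta T})=\tilde O(Tq^{-2/5}).$$
The lower bound is proved in Appendix B. ∎

**Theorem 4 (Random-scale ROFU).** For every class, Algorithm 1 with $b^{\rm norm}$ satisfies
$$\mathbb E\sum_{t\le T}\rho_t^2\le Cd\beta\log^3T.\tag{7}$$
In particular, $\mathbb ER_T\le C\sqrt{d\beta T\log^3T}$. If every suboptimal action has gap at least $\Delta$, then also $\mathbb ER_T\le Cd\beta\log^3T/\Delta$.

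With $b^{\rm plain}$, (7) holds for convex classes. For arbitrary classes with floor $v>0$, it holds with right side $Cd^2\beta^2\log^4T/v$.

*Proof.* **One scale is optimistic.** Suppose $B\le\beta$ and $e:=f^*(z_t^*)-\hat f_t(z_t^*)>T^{-1/2}$. The grid contains a tilt $\lambda\in[2\beta/e,4\beta/e)$. At this tilt and at $z^*_t$, Lemma 3(b) gives $w\ge e/2$, so $b^{\rm plain}\ge e$. Also $\lambda w\ge\beta$, so Lemma 3(c) gives $\lambda w+\|h\|_{t-1}^2\le13\lambda w$. Thus $b^{\rm norm}\ge b^{\rm plain}\ge e$.

**Reduction to the played bonuses.** Let $b_t^\lambda$ be the bonus of the action that would be played with tilt $\lambda$. On $\{B\le\beta\}$, the first step yields
$$f^*(z_t^*)\le\max_a\hat f_t(x_t,a)+\max_\lambda b_t^\lambda+T^{-1/2}.$$
Since bonuses are nonnegative, $\max_a\hat f_t(x_t,a)\le\hat f_t(z_t)+b_t^{\lambda_t}$. Therefore
$$\rho_t\le2\max_\lambda b_t^\lambda+e_t+T^{-1/2}.$$
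The numbers $b_t^\lambda$ are determined before $\lambda_t$ is drawn, so $\mathbb E\max_\lambda(b_t^\lambda)^2\le J\,\mathbb E(b_t^{\lambda_t})^2$. Using (1) and $\mathbb P(B>\beta)\le1/T$, we obtain
$$\mathbb E\sum_t\rho_t^2\le CJ\,\mathbb E\sum_t(b_t^{\lambda_t})^2+Cd\beta\log T.\tag{8}$$

**Summing the bonuses.** For $b^{\rm plain}$, the sum in (8) is at most $\sum_\lambda\frac{8\beta}\lambda\sum_tw_t^\lambda(z_t)$. Theorem 1(b) and (c) give the two claims.

For $b^{\rm norm}$, let $h_t$ and $w_t$ refer to the played action and the drawn tilt. Consider the rounds with $w_t\in(\epsilon,2\epsilon]$, where $\epsilon\ge1/T$, and put $K_t=\|h_t\|_{t-1}^2/\epsilon^2$. Since $\lambda_tw_t\ge\epsilon^2$, the squared bonus is at most $416\beta/(1+K_t)$.

By Lemma 2(a), the $i$-th smallest of the numbers $1+K_t$ is at least $i/d$. These rounds therefore contribute at most $Cd\beta\log T$. Rounds with $w_t\le1/T$ contribute at most $C$ in total. Summing over dyadic $\epsilon$ and inserting into (8) proves (7).

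The regret bounds follow from Cauchy–Schwarz and from $\rho_t\le\rho_t^2/\Delta$. ∎

Theorem 3 shows that randomizing the tilt without rescaling the bonus cannot give (7). Changing the bonus function without randomizing cannot give it either.

**Theorem 5.** Replace $\sqrt w$ in (3) by $g_t(w)$, where $g_t$ is nondecreasing, $g_t(0)=0$, and the pair $(\lambda_t,g_t)$ is announced. There is a convex instance with floor $1$ on which every such rule has $\mathbb E\sum_t\rho_t^2=\Omega(T^{1/3})$.

The proof is in Appendix B.

## 4 Related work

ROFU is due to Zhou et al. [1], whose theorems concern linear or linearized models and do not conflict with ours. The abstract of a related manuscript [2] announces $\tilde O(\sqrt T)$ regret for general classes under assumptions that we have not been able to examine. Theorem 3 shows that bounded eluder dimension and entropy do not suffice for rule (3), even together with convexity.

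Confidence-set OFU was analyzed through the eluder dimension by Russo and Van Roy [3], and its gap-dependent behavior by Foster et al. [6]. Known reductions of the confidence bound to weighted regression use a binary search for convex classes [4], or polynomially many calls in the inverse accuracy for non-convex classes [5, 6]. The gain in Theorem 4 is computational: it needs one call of the form (2) per action. SquareCB and FALCON [7, 8] need neither confidence bounds nor an eluder condition, but their guarantees are worst-case and grow with $|A|$.

With bonus $w$ in place of $\sqrt w$, rule (3) is a form of reward-biased estimation [9, 10, 11]. A tilt of order $\sqrt T$ is known to give $\sqrt T$ regret for such methods, and Lemma 3(b) is their standard inequality. For linear bandits, Oh and Lee [12] show that this tuning over-explores on easy instances. They recover a gap-dependent bound by capping the bonus with the LinUCB width, and leave general function approximation open.

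Several of our tools have precedents. The ratio in $b^{\rm norm}$ is a sensitivity as in [13, 14], evaluated at one pair of models instead of maximized over all pairs. That optimism is needed only with some probability is familiar from Thompson sampling [15]. Random perturbations stabilize the leader in online learning [16], including with non-convex losses [17]. In Theorem 1(c), however, the only perturbation is the reward noise, at points chosen adaptively after earlier noise has been seen.

## Conclusion and future work

Beyond linear models, the ROFU bonus loses a polynomial factor in regret under every tilt schedule, and we have determined that factor. Rescaling the bonus and drawing the tilt at random removes the loss without extra regressions.

Our lower bounds are tight in $T$ and $v$, but we do not claim tightness in $d$ or $\beta$. Those in Theorems 2 and 5 use adaptive contexts. All our results assume that (2) is solved exactly. Extending them to the few gradient steps used in the experiments of [1] remains open.

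## Appendix A: Analysis of the total response under noise

We prove Theorem 1(c). Fix $\epsilon\in[1/T,1/2]$, and let $\mathcal T=\{t:w_t\in(\epsilon,2\epsilon]\}$ and $n=|\mathcal T|$. By dyadic summation it suffices to show
$$\epsilon\,\mathbb En\le C\lambda d^2\beta\log T/v.\tag{9}$$
If $\lambda\epsilon\ge1$, this follows from (5). So assume $\lambda\epsilon<1$ and set
$$\tau=2\lambda\epsilon<2,\qquad\Gamma=8\tau,\qquad k=\Big\lceil\frac{4\Gamma^2}{v\epsilon^2}\Big\rceil\le\frac{C\lambda^2}{v},\qquad m=2dk.$$
Let $\tilde f_t$ be the tilted fit at $z_t$ and let $h_t=\tilde f_t-\hat f_t$. These functions, and whether $t\in\mathcal T$, are determined before $\xi_t$. For $t\in\mathcal T$, Lemma 3(a) shows that both $\hat f_t$ and $\tilde f_t$ minimize $L_{t-1}$ to within $\tau$.

Split $\mathcal T$ into consecutive groups of $m$ rounds, the last possibly incomplete. For $t\in\mathcal T$ and $u\ge t$, define
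$$M_{t,u}=\sum_{s=t}^u\xi_sh_t(z_s),\qquad Q_{t,u}=\sum_{s=t}^u\min\{h_t(z_s)^2,\epsilon^2\},$$
$$V_{t,u}=\sum_{s=t}^u\big[(\hat f_t-f^*)^2+(\tilde f_t-f^*)^2\big](z_s).$$
Let $\sigma_t$ be the first $u\ge t$ such that
$$|M_{t,u}|\ge\Gamma,\quad\text{or}\quad V_{t,u}\ge\Gamma,\quad\text{or}\quad Q_{t,u}\ge k\epsilon^2,\tag{10}$$
or $u$ is the $m$-th member of the group of $t$, or $u=T$. This is a stopping time.

Write $I_t=[t,\sigma_t]$, and write $M_t,Q_t,V_t$ for the values at $\sigma_t$. Call $t$ *resolved* if (10) holds at $\sigma_t$. Intervals from different groups are disjoint, so each round lies in at most $m$ intervals.

**Step 1: most rounds are resolved.** If $t$ is unresolved, then $I_t$ contains all later members of its group and $Q_t<k\epsilon^2$. The term $s=t$ contributes $\epsilon^2$ to $Q_t$. Hence the unresolved members of one group, listed in reverse order, satisfy Lemma 2(a) with $K=k-1$. There are at most $dk$ of them. Therefore
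$$\#\{\text{resolved rounds}\}\ge n-dk\lceil n/m\rceil\ge n/2-dk.\tag{11}$$

**Step 2: disagreement makes the loss difference fluctuate.** Let $\psi(x)=x^2$ for $|x|\le2\Gamma$, and $\psi(x)=4\Gamma|x|-4\Gamma^2$ otherwise. This function is convex and at most $4\Gamma|x|$. For $|x|<\Gamma$,
$$\psi(x+y)-\psi(x)-2xy\ge\min\{y^2,\Gamma^2\}.$$
Indeed, equality holds for $|y|\le\Gamma$, and the left side is convex in $y$ with its minimum at zero.

Since $\Gamma\ge\epsilon$, all real $\xi,h$ satisfy $\min\{\xi^2h^2,\Gamma^2\}\ge\min\{\xi^2,1\}\min\{h^2,\epsilon^2\}$. It follows that $\psi(M_{t,u})-vQ_{t,u}$ is a submartingale up to $\sigma_t$. Thus $v\,\mathbb E_tQ_t\le4\Gamma\,\mathbb E_t|M_t|$. Writing $\mathbb P_t$ for the conditional probability, (10) and the choice of $k$ give
$$\Gamma\,\mathbb P_t(t\text{ is resolved})\le\mathbb E_t\Big[|M_t|+V_t+\frac{\Gamma Q_t}{k\epsilon^2}\Big]\le\mathbb E_t\big[2|M_t|+V_t\big].\tag{12}$$

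**Step 3: fluctuations force changes of the leader.** Put
$$G_u=L_u(\hat f_u)-\min L_u=\ell_u(\hat f_u)+\min L_{u-1}-\min L_u\ge0.$$
For $f\in\{\hat f_t,\tilde f_t\}$ we have $\min L_{\sigma_t}\le\min L_{t-1}+\tau+\sum_{u\in I_t}\ell_u(f)$. Telescoping and expanding the squares yields
$$\tau+\sum_{u\in I_t}G_u\ge\sum_{u\in I_t}\big(\ell_u(\hat f_u)-\ell_u(f)\big)\ge-V_t+2\sum_{u\in I_t}\xi_u(f-\hat f_u)(z_u).$$
The maximum of the right side over the two choices of $f$ is
$$-V_t+|M_t|+\sum_{u\in I_t}\xi_u(\hat f_t+\tilde f_t-2\hat f_u)(z_u).$$
The last sum has conditional mean zero by optional stopping. Hence
$$\mathbb E_t|M_t|\le\tau+\mathbb E_t\Big[V_t+\sum_{u\in I_t}G_u\Big].\tag{13}$$

**Step 4: summation.** By telescoping, (1) and Lemma 1,
$$\mathbb E\sum_uG_u=\mathbb E\sum_ue_u^2+\mathbb E\big[L_T(f^*)-\min L_T\big]\le Cd\beta\log T.$$
Next, if $u\in I_t$ and $f\in\{\hat f_t,\tilde f_t\}$, then Lemma 3(c) and the stopping rule give
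$$\|f-f^*\|_{u-1}^2\le2B+2\tau+\Gamma\le2B+20.$$
For each $u$, choose such an $f$ with the largest error at $z_u$, taking $f^*$ if there is none. Lemma 2(b) applied to these functions gives $\mathbb E\sum_{t\in\mathcal T}V_t\le Cmd\beta\log T$.

Insert (13) into (12), sum over $t\in\mathcal T$, and use (11):
$$\Gamma\big(\tfrac12\mathbb En-dk\big)\le2\tau\,\mathbb En+Cmd\beta\log T.$$
Since $\Gamma=8\tau<16$, we get $\tau\,\mathbb En\le Cd^2k\beta\log T$. Substituting $\tau=2\lambda\epsilon$ and $k\le C\lambda^2/v$ proves (9). ∎

## Appendix B: Analysis of the hard instances

A context offers at most three arms, repeated if necessary to fill three actions. A *known arm* has the same mean under all models, so its index equals its mean. A *free arm* has as its mean a separate parameter ranging over an interval $I$. After $n\ge1$ pulls with reward sum $S_n$, its fitted and tilted values are
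$$\Pi_I(S_n/n)\qquad\text{and}\qquad\Pi_I\big((S_n+\lambda/2)/n\big),\tag{14}$$
where $\Pi_I$ is projection onto $I$. Unless stated otherwise, each arm has its own independent sequence of uniform $\pm1$ noise values.

Every class below lies in a translate of a linear class of dimension at most three, with bounded features and parameters. Such classes have $\beta=O(\log T)$, and $d=O(\log T)$ by [3]. Classes built only from free and known arms are convex. Writing each parameter as an affine function of a sine turns every instance into an analytic model with unconstrained parameters.

Fix an integer $\Lambda\ge200\log T$. Call a round *cold* if $\lambda_t\le\Lambda$ and *hot* otherwise. Put $\delta=1/(32\Lambda)$.

**The trap.** The trap at level $c$ is a free arm with $I=[c,c+2\delta]$ and true mean $c+2\delta$. It is always offered with a known arm of mean $c+\delta$.

Let $E_1$ be the event that its first $4\Lambda^2$ noise values sum to at most $-\Lambda$. The Paley–Zygmund inequality and symmetry give $\mathbb P(E_1)\ge3/32$. On $E_1$, at $n=4\Lambda^2$ we have $S_n-nc\le-3\Lambda/4$. Both values in (14) then equal $c$ in every cold round. This proves:

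> **(T)** On $E_1$, if the trap is pulled only in cold rounds, it is pulled at most $4\Lambda^2$ times.

**The decoy.** The decoy is a free arm with $I=[-\frac14,\frac14]$ and true mean zero. Let $E_2$ be the event that its reward sums satisfy $|S_n|\le2\sqrt{n\log T}$ for all $n\le T$. Hoeffding's inequality gives $\mathbb P(E_2)\ge1-2/T$.

> **(D)** On $E_2$, in a hot round after $n$ pulls, the index of the decoy is at least $\min\{\frac14,\frac12\sqrt{\Lambda/n}\}$.

If the tilted value is $\frac14$, this follows from $\sqrt w\ge w$. That case includes all $n\le\Lambda/3$, since $S_n\ge-n$. Otherwise $n>\Lambda/3$, so $|S_n/n|<\frac14$ and neither projection in (14) is active. The index is then $S_n/n+\sqrt{\lambda_t/(2n)}\ge\frac12\sqrt{\Lambda/n}$.

### B.1 The convex lower bound in Theorem 2

Take $\Lambda=\lceil T^{1/3}\rceil$. In cold rounds, offer the trap at level zero. In hot rounds, offer the decoy and a known arm of mean $\mu=\frac14\sqrt{\Lambda/T}$.

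On $E_1\cap E_2$, every hot round costs $\mu$ by (D), and all but $4\Lambda^2$ cold rounds cost $\delta$ by (T). Hence $R_T\ge(T-4\Lambda^2)\min\{\delta,\mu\}=\Omega(T^{2/3})$ with constant probability. ∎

### B.2 The general lower bound in Theorem 2

Take
$$\Lambda=\lceil\max\{T^{1/4},(vT)^{1/3}\}\rceil,\qquad\epsilon=2^{-13}\Lambda^{-2},\qquad y=\Lambda\epsilon/2.$$
Cold rounds offer the trap at level zero. Hot rounds concern a separate parameter $\theta\in[-1,1]$ with true value zero. There is an *anchor* arm with mean $\theta^2/4$, and for each $|s|\le\frac14$ an arm $[s]$ with mean $s\theta$. Let $H=\sum s^2$ and $Y=\sum sr$, where the sums run over past pulls of arms $[s]$ with rewards $r$.

The first hot round offers only the anchor. Later hot rounds are of three kinds.

- **Probe**, if $|Y|<y$. Offer $[\epsilon]$ and $[-\epsilon]$, with uniform noise $\pm\sqrt v$, and a known arm of mean $\sqrt\epsilon$.
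- **Reset**, if $y\le|Y|\le\frac14$. Offer only $[Y]$, with uniform noise $\pm1$. Then $Y$ becomes $0$ or $2Y$ with equal probability.
- If $|Y|>\frac14$, offer only a known arm.

**Probes are costly.** Suppose the anchor's reward was $+1$ and $H<3/8$. Up to a constant, the loss in $\theta$ is
$$(\theta^2/4-1)^2+H\theta^2-2Y\theta.$$
Its even part has derivative $\theta^2/8-1/2+H<0$ with respect to $\theta^2$. So the fitted parameter is $\pm1$, and one of the two probe arms has fitted value $-\epsilon$.

In a probe, $2|Y|<\lambda_t\epsilon$. Tilting toward $[s]$, for $s=\pm\epsilon$, therefore gives $\theta=\operatorname{sign}s$ and tilted value $\epsilon$. The arm with fitted value $-\epsilon$ has index $\sqrt{2\epsilon}-\epsilon>\sqrt\epsilon$. Thus the known arm is not played, and the probe costs $\sqrt\epsilon$.

**Resets are few and carry little information.** Let $X$ count the probes that end with $|Y|\ge y$. Each run of probes starts from $Y=0$, and each probe increases $Y^2$ by at most $v\epsilon^2$ in conditional expectation. Summing these increments over all probes gives $y^2\,\mathbb EX\le Tv\epsilon^2$. That is, $\mathbb EX\le4Tv/\Lambda^2$.

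Each run of resets starts from a value $Y_0$ with $|Y_0|\le y+\epsilon\le2y$. Its reset number $j=0,1,\dots$ occurs with probability at most $2^{-j}$, and only if $2^j|Y_0|\le\frac14$. That reset adds $4^jY_0^2$ to $H$. In expectation, a run therefore has at most two resets and adds at most $|Y_0|/2\le y$ to $H$.

The expected total contribution of resets to $H$ is thus at most $y\,\mathbb EX\le2Tv\epsilon/\Lambda\le2^{-12}$. The expected number of resets is at most $8T/\Lambda^2$. By Markov's inequality, except with probability $1/64+32/\Lambda^2$, resets add at most $1/64$ to $H$ and number at most $T/4$.

On this event $H\le1/64+T\epsilon^2<3/8$ throughout. Also $|Y|$ never exceeds $\frac14$, since that would require a reset from $|Y|>\frac18$, which alone adds more than $1/64$ to $H$.

**Conclusion.** The event $E_1$ and a positive anchor reward occur together with probability at least $3/64$. So all the events above hold with probability at least $1/32-32/\Lambda^2$. If at least half of the rounds are cold, the regret is then at least $(T/2-4\Lambda^2)\delta$. Otherwise it is at least $(T/4-1)\sqrt\epsilon$. Both quantities are $\Omega(T/\Lambda)$, as required. ∎

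### B.3 The lower bound in Theorem 3

Take $\Lambda=\lceil T^{2/5}\rceil$ and $c=\Lambda^{-1/2}$. Every round offers the trap at level $c$, its known arm, and the decoy. The first two always have index at most $c+2\delta+\sqrt{2\delta}\le2c$.

Work on $E_1\cap E_2$. By (D), each hot round pulls the decoy as long as it has fewer than $\Lambda^2/16$ pulls. If the decoy reaches that count, the regret is at least $c\Lambda^2/16=\Omega(T^{3/5})$. If it does not, the trap is pulled only in cold rounds, and (T) gives regret at least $(T-4\Lambda^2)\delta=\Omega(T^{3/5})$. The argument holds for every realized sequence of tilts. ∎

### B.4 Proof of Theorem 5

Take $\Lambda=\lceil T^{1/3}\rceil$ and distinguish three types of rounds.

1. In cold rounds, offer the trap at level zero. Statement (T) remains valid because $g_t(0)=0$.
2. In hot rounds with $g_t(\frac18)\le\frac1{32}$, offer a free arm with $I=[0,\frac18]$ and true mean $\frac18$, together with a known arm of mean $\frac1{16}$. If the free arm's first noise value is $-1$, its index after one pull is at most $\frac1{32}$. Then all but at most one of these rounds cost $\frac1{16}$.
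3. In hot rounds with $g_t(\frac18)>\frac1{32}$, offer a free arm with $I=[0,\frac14]$ and true mean zero, together with a known arm of mean $\frac1{32}$. While the free arm has at most $\Lambda/3$ pulls, its tilted value is $\frac14$. So its fitted value or its response is at least $\frac18$, and its index exceeds $\frac1{32}$. The first $\lfloor\Lambda/3\rfloor$ rounds of this type each cost $\frac1{32}$.

One type occurs at least $T/3$ times. With probability at least $3/64$, both $E_1$ and the noise event of type 2 hold. In that case
$$\sum_t\rho_t^2\ge\min\Big\{\Big(\frac T3-4\Lambda^2\Big)\delta^2,\ \frac{T/3-1}{16^2},\ \frac{\lfloor\Lambda/3\rfloor}{32^2}\Big\}=\Omega(T^{1/3}).\qquad∎$$
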